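# A SHORT PROOF OF THE TWO-SLOPE THEOREM FOR CORNER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

**A.** Many cutting planes for integer programs come from applying one function to every coefficient in a row of the simplex tableau. Let the row be

$$y+\sum_j u_jz_j=u_0,$$

where $y$ and the $z_j$ must be non-negative integers and $u_0$ is not an integer. Reduction modulo 1 leaves

$$(1)\qquad \sum_j u_jz_j\equiv u_0 \pmod 1 .$$

If $\pi$ is subadditive, has period 1, and satisfies $\pi(u_0)=1$, then every solution of (1) satisfies

$$(2)\qquad \sum_j\pi(u_j)z_j\ge 1 .$$

One wants to know when $\pi$ is extreme, that is, not the average of two other functions that give valid inequalities. The central result of Gomory and Johnson [7, theorem IV.12 and corollaries IV.13, IV.14] is the *two-slope theorem*. It says that if such a $\pi$ is continuous and piecewise linear with only two slopes, then it is extreme among the subadditive functions equal to 1 at $u_0$. If also $\pi(u)+\pi(u_0-u)=1$ for all $u$, then it is extreme among all valid inequalities, and so is its mixed integer extension. Under this last hypothesis $\pi$ has the further property of being a facet [8], [2]. This paper gives a short proof of all these statements. Break-points may be irrational, and the functions competing with $\pi$ are not assumed continuous or measurable.

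The earlier proofs known to us take a competitor $\rho$ through three stages.

1. A regularity lemma is proved. In [7] it gives one-sided derivatives at the origin. Later treatments use the Interval Lemma on bounded solutions of Cauchy's equation [8], [2], [5].
2. The lemma is used, segment by segment, to show that $\rho$ also has two slopes.
3. Those slopes are shown to satisfy a linear system whose coefficients are total lengths of rising and falling segments, and the system is shown to be non-singular.

The simplest version we know is the one in [5, chapter 6]. The same plan is followed for other models in [11] and [9], and for several rows in [6] and [4]; see also the survey [3].

Here we never find the slopes of $\rho$. We begin by forming

$$(3)\qquad h(u)=\rho(u)-\lambda\pi(u)-\mu u ,$$

with $\lambda$ and $\mu$ chosen so that $h$ vanishes at two points $\pm\varepsilon$ near the origin. Let $M$ be the supremum of $|h|$ between these points. One identity shows that $h$ varies by at most $M$ on every short interval where $\pi$ is affine, and the same identity shows that $2M\le M$. Hence $h=0$. This step replaces all three stages. It needs no derivatives, no Interval Lemma, and no account of the lengths or positions of the segments.

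Some ingredients are old. The identity, which compares a segment of $\pi$ with the segment of equal slope at the origin, is the one used in [7]. Subtracting a linear function and then using boundedness is the classical treatment of Cauchy's equation [1], and it underlies the proof of the Interval Lemma in [2]. Taken on $[0,\varepsilon]$ alone, the inequality $2M\le M$ is just a quick proof that a bounded additive function is linear. Combinations of a valid function with a linear one appear, for other purposes, in [11] and [9]. What we have not found in earlier work is the subtraction (3), fitted at the origin, and the resulting reduction of the whole theorem to one estimate.

The saving is larger for $k$ rows. There the same subtraction proves the $(k+1)$-slope theorem of Basu, Hildebrand, Köppe and Molinaro [4]: a minimal valid inequality that is piecewise linear on a locally finite complex, is genuinely $k$-dimensional, and has at most $k+1$ gradients is a facet. Their proof constructs the system of stage 3 by means of the Knaster–Kuratowski–Mazurkiewicz lemma. We need neither the system nor that lemma.

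### B. The Plan of the Paper

Section I gives the definitions and a lemma on tight solutions. The main argument is in IIA, and the two-slope theorem is read off from it in IIB. In IIC we prove the known characterization of minimal inequalities, which is needed only to restate the theorem in the form now usually quoted. Section III treats $k$ rows. No result of [7] is assumed in the proofs.

## I. Problems and Inequalities

### IA. The Two Problems

Let $I$ be the group of real numbers modulo 1. We regard a function on $I$ as a function of period 1 on the real line, so all arithmetic below is real arithmetic. Fix a non-integer $u_0$.

A *solution* of the problem $P(I,u_0)$ is a finite list $(u_1,\dots,u_n)$ of real numbers, repetitions allowed, with

$$u_1+\dots+u_n\equiv u_0\pmod 1 .$$

The variable $t(u)$ of [7] counts the entries congruent to $u$. A solution of the mixed problem $P^+_-(I,u_0)$ is a list, possibly empty, together with real numbers $s^+,s^-\ge0$ such that

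$$u_1+\dots+u_n+s^+-s^-\equiv u_0\pmod 1 .$$

### IB. Valid Inequalities

The *cost* of a list under a function $\pi$ is $\sum_j\pi(u_j)$. A *valid inequality* for $P(I,u_0)$ is a function $\pi\ge0$ on $I$, with $\pi(0)=0$, under which every solution costs at least 1. A solution of cost exactly 1 is *tight* for $\pi$. A valid inequality $\pi$ is

- *minimal* if no other valid inequality $\rho$ satisfies $\rho\le\pi$;
- *extreme* if $\pi=\frac12\rho+\frac12\sigma$, with $\rho$ and $\sigma$ valid, forces $\rho=\sigma=\pi$;
- a *facet* if it is the only valid inequality for which all of its tight solutions are tight.

A facet is extreme, because two costs that are at least 1 and have average 1 both equal 1.

A valid inequality for $P^+_-(I,u_0)$ is a triple $(\pi,\pi^+,\pi^-)$, with $\pi\ge0$, $\pi(0)=0$ and $\pi^+,\pi^-\ge 0$, such that every solution satisfies

$$\sum_j\pi(u_j)+\pi^+s^++\pi^-s^-\ge1 .$$

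Extreme triples are defined as above.

A function $\pi$ is *subadditive* if $\pi\ge0$, $\pi(0)=0$, and

$$\nabla\pi(u,v)=\pi(u)+\pi(v)-\pi(u+v)\ge0\quad\text{for all }u,v.$$

A list then costs at least the value of $\pi$ at its sum. In particular, a subadditive function on $I$ with $\pi(u_0)=1$ is valid. We call $\pi$ *symmetric* if $\pi(u)+\pi(u_0-u)=1$ for all $u$.

### IC. Tight Solutions

Say that a real function $\rho$, periodic or not, *follows* $\pi$ if

$$\nabla\rho(u,v)=0\quad\text{whenever}\quad\nabla\pi(u,v)=0 .$$

The functions that follow $\pi$ form a vector space, which contains $\pi$ and all linear functions.

The next lemma is the observation behind the Facet Theorem of [8]; compare [4, theorem 20] and [10, lemma 4.3].

**Lemma I.1** Let $\pi$ and $\rho$ be valid inequalities for $P(I,u_0)$. Suppose that $\pi$ is symmetric and that every solution tight for $\pi$ is tight for $\rho$. Then $\rho(u_0)=1$, and $\rho$ is bounded, is subadditive, and follows $\pi$.

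Proof: The solutions $(u_0)$ and $(u,u_0-u)$ are tight for $\pi$, hence for $\rho$. So $\rho(u_0)=1$, $\rho$ is symmetric, and $0\le\rho\le1$. By symmetry, the solution $(u,v,u_0-u-v)$ costs $1+\nabla\pi(u,v)$ under $\pi$ and $1+\nabla\rho(u,v)$ under $\rho$. Therefore $\nabla\rho\ge0$, with equality wherever $\nabla\pi=0$. ∎

## II. Functions with Two Slopes

### IIA. The Main Argument

By a *two-slope function* we mean a continuous function $\pi\ge0$ on $I$, with $\pi(0)=0$, whose graph over one period is made of finitely many segments, each of slope $\pi^+>0$ or $-\pi^-<0$.

**Theorem II.1** Every bounded function $\rho$ that follows a two-slope function $\pi$ is a constant multiple of $\pi$.

Proof: Since $\pi\ge0=\pi(0)$, there is an $\varepsilon>0$ such that $\pi$ has slope $\pi^+$ on $[0,\varepsilon]$ and slope $-\pi^-$ on $[-\varepsilon,0]$. Cut the line at the multiples of $\varepsilon$ and wherever the slope changes, and call the resulting closed intervals *pieces*.

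Let $u$ and $v$ lie in one piece, with $\pi(u)\le\pi(v)$. Then $v-u$ lies in $[0,\varepsilon]$ if the piece rises, and in $[-\varepsilon,0]$ if it falls. In both cases the slopes match, so

$$(1)\qquad \pi(v)-\pi(u)=\pi(v-u).$$

Choose $\lambda$ so that $\rho-\lambda\pi$ has opposite values at $\varepsilon$ and $-\varepsilon$. This is possible because $\pi(\varepsilon)+\pi(-\varepsilon)>0$. Then choose $\mu$ so that

$$h(u)=\rho(u)-\lambda\pi(u)-\mu u$$

vanishes at both points. Since $h$ follows $\pi$, the pairs $u,v$ above also satisfy

$$(2)\qquad h(v)-h(u)=h(v-u).$$

Let $M<\infty$ be the supremum of $|h|$ on $[-\varepsilon,\varepsilon]$. By (2),

$$(3)\qquad\text{any two values of $h$ on one piece differ by at most $M$.}$$

For $u\in[0,\varepsilon]$, taking $v=\varepsilon$ in (2) gives $h(\varepsilon-u)=-h(u)$. Both $u$ and $\varepsilon-u$ lie in the piece $[0,\varepsilon]$, so (3) gives $2|h(u)|\le M$. Taking $v=-\varepsilon$ gives the same bound on $[-\varepsilon,0]$. Thus $2M\le M$, and $M=0$.

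Now (3) says that $h$ is constant on every piece. Consecutive pieces share an end-point, so $h=0$ everywhere. Finally, $\mu u=\rho(u)-\lambda\pi(u)$ is bounded on the line, so $\mu=0$. ∎

### IIB. The Two-Slope Theorem

**Theorem II.2** Let $\pi$ be a subadditive two-slope function with $\pi(u_0)=1$.

(a) $\pi$ is extreme among the subadditive valid inequalities $\rho$ for $P(I,u_0)$ with $\rho(u_0)=1$.

(b) If $\pi$ is symmetric, then $\pi$ is a facet, and hence an extreme valid inequality, for $P(I,u_0)$.

(c) If $\pi$ is symmetric, with slopes $\pi^+$ and $-\pi^-$, then $(\pi,\pi^+,\pi^-)$ is an extreme valid inequality for $P^+_-(I,u_0)$.

Proof: (a) Let $\pi=\frac12\rho+\frac12\sigma$, where $\rho$ and $\sigma$ are subadditive and equal to 1 at $u_0$. Then $0\le\rho\le2\pi$ and $0\le\nabla\rho\le2\nabla\pi$, so $\rho$ is bounded and follows $\pi$. By theorem II.1, $\rho=\lambda\pi$, and the value at $u_0$ gives $\lambda=1$. Hence $\rho=\sigma=\pi$.

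(b) Let $\rho$ be valid, and let every solution tight for $\pi$ be tight for $\rho$. Lemma I.1 and theorem II.1 give $\rho=\lambda\pi$ and $\rho(u_0)=1$. Hence $\rho=\pi$.

(c) The slopes of $\pi$ give $\pi(s)\le\pi^+s$ and $\pi(-s)\le\pi^-s$ for $s\ge0$. Appending $s^+$ and $-s^-$ to the list of a mixed solution produces a solution of $P(I,u_0)$, so the triple is valid.

Suppose it is the average of valid triples $(\rho,\rho^+,\rho^-)$ and $(\sigma,\sigma^+,\sigma^-)$. Setting $s^+=s^-=0$ shows that $\rho$ and $\sigma$ are valid for $P(I,u_0)$, so $\rho=\sigma=\pi$ by (b). With $\varepsilon$ as in IIA, the solution with list $(u_0-\varepsilon)$, $s^+=\varepsilon$ and $s^-=0$ gives

$$\rho^+\varepsilon\ge1-\pi(u_0-\varepsilon)=\pi(\varepsilon)=\pi^+\varepsilon .$$

Likewise $\sigma^+\ge\pi^+$. Since their average is $\pi^+$, we get $\rho^+=\sigma^+=\pi^+$. The list $(u_0+\varepsilon)$ with $s^+=0$ and $s^-=\varepsilon$ gives $\rho^-=\sigma^-=\pi^-$ in the same way. ∎

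Part (a) is theorem IV.12 of [7]. Part (b) contains its corollary IV.13, and part (c) is its corollary IV.14. The proof of the two-slope theorem is complete at this point.

### IIC. Minimality

The hypothesis of (b) is often stated as minimality. The two forms are equivalent by theorems I.2 and I.6 of [7], which we prove together for completeness. The device of dividing one value of $\pi$ by a constant is taken from that paper.

**Theorem II.3** A valid inequality $\pi$ for $P(I,u_0)$ is minimal if and only if it is subadditive and symmetric.

Proof: Every valid inequality $\rho$ satisfies

$$(4)\qquad \rho(w)+\rho(u_0-w)\ge1\quad\text{for all }w.$$

So no value of a symmetric $\pi$ can be lowered, and such a $\pi$ is minimal.

Conversely, let $\pi$ be minimal, let $\pi(w)>0$, and let $c>1$. Dividing the value of $\pi$ at $w\in I$ by $c$ destroys validity. A solution that witnesses this contains $w$ and costs less than $c$ under $\pi$. Thus

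$$(5)\qquad \pi(w)+A<c,$$

where $A$ is the cost of the entries left when one copy of $w$ is removed.

If $w=u+v$, replacing that copy by $u$ and $v$ gives $\pi(u)+\pi(v)+A\ge1$. With (5), this yields $\nabla\pi(u,v)>1-c$ for every $c>1$, so $\nabla\pi(u,v)\ge0$. The same inequality is trivial when $\pi(u+v)=0$. Hence $\pi$ is subadditive.

It follows that $A\ge\pi(u_0-w)$, so (5) gives $\pi(w)+\pi(u_0-w)\le1$ whenever $\pi(w)>0$. For any $w$, one of $\pi(w)$ and $\pi(u_0-w)$ is positive by (4). So this bound holds for all $w$, and with (4) it gives symmetry. ∎

**Corollary II.4** A two-slope function that is a minimal valid inequality for $P(I,u_0)$ is a facet.

Proof: Combine theorems II.3 and II.2(b). ∎

## III. Functions of $k$ Variables

### IIIA. The Problem $P(I^k,u_0)$

Let $u_0\in\mathbb R^k\setminus\mathbb Z^k$, and regard functions on $I^k$ as $\mathbb Z^k$-periodic functions on $\mathbb R^k$. The definitions for $P(I,u_0)$ carry over to lists of vectors. So do lemma I.1 and theorem II.3, whose proofs use only the group operation.

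We call $\pi$ *piecewise linear* if $\mathbb R^k$ is covered by a locally finite family of closed, convex, $k$-dimensional polyhedra, the *cells*, on each of which $\pi$ is affine. Such a function is continuous. Its *gradients* are those of its restrictions to the cells. As in [4], $\pi$ is *genuinely $k$-dimensional* if it does not factor through a linear map to $\mathbb R^{k-1}$. Equivalently, there is no $d\ne0$ with $\pi(u+td)=\pi(u)$ for all $u$ and all real $t$.

The interval $[-\varepsilon,\varepsilon]$ of IIA now becomes a simplex. The next lemma corresponds to lemmas 17 and 18 of [4] and uses the same recurrence argument.

**Lemma III.1** Let $\pi$ be a subadditive, piecewise linear, genuinely $k$-dimensional function on $I^k$ with at most $k+1$ gradients $g_i$. Then it has exactly $k+1$ gradients. For small $\varepsilon>0$, the set

$$S=\{u: g_i\cdot u\le\varepsilon\text{ for all }i\}$$

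is a simplex with 0 in its interior, and $\pi(u)=\max_i g_i\cdot u$ on $S$.

Proof: Put $\gamma(d)=\max_i g_i\cdot d$. Every small $d$ lies in a cell containing 0, so $\pi(d)\le\gamma(d)$. For each $i$, fix a point $w_i$ interior to a cell with gradient $g_i$. For small $d$,

$$g_i\cdot d=\pi(w_i+d)-\pi(w_i)\le\pi(d).$$

Hence $\pi=\gamma$ near 0.

Suppose $\gamma(d)\le0$ for some $d\ne0$. Then $\pi(td)=0$ for small $t\ge0$, so by subadditivity $\pi(u+td)$ is non-increasing in $t$ for every $u$. Since $I^k$ is compact, there are integers $n_j\to\infty$ with $n_jd\to0$ in $I^k$, and then $\pi(u+n_jd)\to\pi(u)$. Thus $\pi(u+td)=\pi(u)$ for all $u$ and all $t\ge0$, hence for all real $t$. This contradicts the hypothesis.

So $\gamma$ is positive away from 0. Therefore $S$ is a polytope with 0 in its interior, and it shrinks to 0 with $\varepsilon$. A $k$-dimensional polytope defined by at most $k+1$ inequalities is a simplex and needs all $k+1$ of them. ∎

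### IIIB. The $(k+1)$-Slope Theorem

**Theorem III.2** Let $\pi$ satisfy the hypotheses of lemma III.1. Every bounded subadditive function $\rho$ on $\mathbb R^k$ that follows $\pi$ is a constant multiple of $\pi$.

Proof: The vertices $v_0,\dots,v_k$ of $S$ are affinely independent, so some affine function $\lambda\varepsilon+\mu\cdot u$ agrees with $\rho$ at all of them. Since $\pi(v_j)=\varepsilon$, the function

$$h(u)=\rho(u)-\lambda\pi(u)-\mu\cdot u$$

vanishes at every vertex. It also follows $\pi$.

Let $S_i$ be the convex hull of 0 and the face of $S$ on which $g_i\cdot u=\varepsilon$. The $S_i$ are $k$-dimensional simplices that cover $S$, and $\pi(u)=g_i\cdot u$ on $S_i$. Therefore

$$(1)\qquad h(u+v)=h(u)+h(v)\quad\text{whenever }u,\ v,\ u+v\in S_i .$$

Each segment $[0,v_j]$ lies in some $S_i$. Let $M$ be the supremum of $|h|$ on this segment. By (1), any two values of $h$ on the segment differ by at most $M$, while $h(v_j-u)=-h(u)$ there. As before, $2M\le M$, so $h$ vanishes on the segment. A point of $S_i$ is a sum $\sum t_jv_j$ over the non-zero vertices of $S_i$, with $t_j\ge0$ and $\sum t_j\le1$. All partial sums lie in $S_i$, so (1) gives $h=0$ on $S$.

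In particular $\rho(d)\to0$ as $d\to0$. Subadditivity gives

$$-\rho(-d)\le\rho(u+d)-\rho(u)\le\rho(d),$$

so $\rho$ and $h$ are continuous.

Let $u$ be interior to a cell with gradient $g_i$. The interior of $S_i$ has points arbitrarily near 0, so we can choose $v$ in the cell with $v-u$ interior to $S_i$. Every $w$ near $u$ lies in the cell and has $v-w\in S_i$. For such $w$ we have $\pi(v)-\pi(w)=\pi(v-w)$, and therefore

$$h(v)-h(w)=h(v-w)=0 .$$

Thus $h$ is locally constant on the interior of each cell. By convexity and continuity, it is constant on the whole cell. The cells containing any given point cover a neighborhood of that point, so $h$ is locally constant on $\mathbb R^k$, and hence $h=0$. Finally, $\mu\cdot u=\rho(u)-\lambda\pi(u)$ is bounded, so $\mu=0$. ∎

**Corollary III.3** Let $\pi$ be a minimal valid inequality for $P(I^k,u_0)$ that is piecewise linear and genuinely $k$-dimensional, with at most $k+1$ gradients. Then $\pi$ is a facet, hence extreme, and has exactly $k+1$ gradients.

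Proof: By theorem II.3, $\pi$ is subadditive and symmetric, and lemma III.1 gives the number of gradients. Let $\rho$ be valid, and let every solution tight for $\pi$ be tight for $\rho$. Lemma I.1 and theorem III.2 give $\rho=\lambda\pi$ and $\rho(u_0)=1=\pi(u_0)$. Hence $\rho=\pi$. ∎

This is theorem 7 of [4], which extends the result of Cornuéjols and Molinaro [6] for $k=2$. In [4] a valid function need not be periodic or vanish at 0, although a minimal one has both properties [4, theorem 2]. The proofs above cover these additional competitors as well. They never use periodicity of $\rho$, and in lemma I.1 the equation $\rho(0)=0$ follows from symmetry and $\rho(u_0)=1$.
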